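# The cost of exact interpolation in near-best approximation by neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hidden neurons must be added to a single hidden layer feed-forward neural network (SLFN) so that it interpolates a continuous function of $d$ variables at $n$ given nodes, while its uniform error grows by a factor of at most $1+\varepsilon$. For every continuous sigmoidal activation with values in $[0,1]$, it suffices to add $n((d-1)/\varepsilon+3)$ neurons, however close the nodes are. For the logistic function, with no restriction on the weights, this number is asymptotically exact for one node and asymptotically optimal within a factor 2 for all $n$, as $\varepsilon\to0$ with $d\ge2$. For $d=1$ the exact answer is $2n$, and no accuracy is lost. We also show that an earlier theorem, which allows no additional neurons, is false as stated.

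**Keywords:** Neural networks; Best approximation; Interpolation; Lower bounds

## 1. Introduction

Feed-forward networks are used both to fit finitely many samples and to approximate the function behind them. An SLFN with $L$ hidden neurons is a function

$$N(x)=\sum_{j=1}^L c_j\,\sigma(w_j\cdot x+\theta_j),\qquad x\in\mathbb R^d, \tag{1}$$

with output weights $c_j\in\mathbb R$, input weights $w_j\in\mathbb R^d$ and thresholds $\theta_j\in\mathbb R$. The activation $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Examples are the logistic function $1/(1+e^{-t})$ and the ramp $\min\{1,\max\{0,t\}\}$.

Each of the two tasks has been studied extensively. Density goes back to Cybenko [8] and others, and Chen [5] proved a Jackson-type estimate. Exact interpolation is treated in [7,13,17], and constructions with steep sigmoids in [4,12]. Grohs and Trödler [11] recently obtained quasi-best approximation by least-squares fits of tanh networks at generic samples. Their constant depends on the samples and on a compact parameter set, and their fits need not interpolate.

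For polynomials, the accuracy lost by imposing interpolation conditions was studied by Paszkowski [16] and Beatson [1]. For SLFNs, the closest earlier work is that of Cao, Lin and Xu [3]. Their main theorem concerns a bounded sigmoidal $\sigma$ and nodes in $[0,1]$ with separation radius $q_X$. It asserts that some interpolating network with $L=\lceil 6(1+\|\sigma\|)/q_X\rceil$ neurons has error at most five times the best error attainable with $L$ neurons. The proof applies a lemma on linear subspaces [15] to the set of networks (1), which is not closed under addition. We show below that the assertion itself fails, with any constant in place of 5. The question is therefore how many additional neurons are needed for a prescribed constant.

We answer this question in every dimension. The separation radius plays no role, and the constant can be any number $1+\varepsilon>1$. For $d\ge2$ and small $\varepsilon$, the cost is of order $nd/\varepsilon$ neurons. It arises because one hidden layer localizes poorly in several variables, a phenomenon identified by Chui, Li and Mhaskar [6].

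Section 2 presents the results and Section 3 contains concluding remarks. The proofs are collected in the Appendix.

## 2. Main results

Let $\Omega=[0,1]^d$ and let $\|\cdot\|$ be the supremum norm. Denote by $\Phi_{\sigma,L}$ the set of networks (1), with $\Phi_{\sigma,0}=\{0\}$. Let $X=\{x_1,\dots,x_n\}$ be a set of distinct points of $\Omega$, and let $f\in C(\Omega)$. A network $N$ *interpolates* $f$ if

$$N(x_i)=f(x_i),\qquad i=1,\dots,n. \tag{2}$$

The best errors without and with interpolation are

$$E_{\sigma,L}(f)=\inf_{N\in\Phi_{\sigma,L}}\|f-N\|,\qquad I_{\sigma,L}(f,X)=\inf\{\|f-N\|:N\in\Phi_{\sigma,L}\text{ satisfies (2)}\}.$$

**Theorem 1.** *Let $\sigma$ be bounded and sigmoidal, and put $\kappa=\sup|2\sigma-1|$. Let $k\ge2$ be even, and put $s=k$ for odd $d$ and $s=k-1$ for even $d$. If the continuity points of $\sigma$ are dense in $\mathbb R$, then for all $X$, all $f\in C(\Omega)$ and all $m\ge0$,*

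$$I_{\sigma,m+kn}(f,X)\le\Big(1+\frac{d\kappa-1}{s}\Big)E_{\sigma,m}(f). \tag{3}$$

*Without the continuity assumption, (3) holds with the constant $2+(d\kappa-1)/s$.*

If $0\le\sigma\le1$, then $\kappa=1$ and the constant in (3) is $1+(d-1)/s$.

**Corollary 1.** *Let $\sigma$ be continuous and sigmoidal, with values in $[0,1]$.*

*(a) If $d=1$ and $L\ge2n$, then $I_{\sigma,L}(f,X)\le E_{\sigma,L-2n}(f)$.*

*(b) In any dimension, if $E_{\sigma,L}(f)>0$ for all $L$ and $E_{\sigma,L+1}(f)/E_{\sigma,L}(f)\to1$, then $I_{\sigma,L}(f,X)/E_{\sigma,L}(f)\to1$.*

Part (a) is the case $k=2$. For (b), take $m=L-kn$, and let first $L$ and then $k$ tend to infinity.

Let $\omega(f,\cdot)$ be the modulus of continuity. Chen's estimate [5], in the form quoted in [3], is $E_{\sigma,m}(f)\le(1+\|\sigma\|)\omega(f,1/m)$ for $d=1$. Thus (a) gives $I_{\sigma,L}(f,X)\le2\omega(f,1/(L-2n))$ for arbitrary nodes and every $L>2n$.

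Part (b) compares networks of equal width. Such a comparison cannot hold uniformly in $f$.

**Proposition 1.** *Let $d=1$ and let $\sigma$ be the ramp or the logistic function. For every $X$ with $n\ge4$, every $m\ge1$ and every $C\ge1$, there is $f\in C[0,1]$ with $E_{\sigma,m}(f)\le1$ such that no $N\in\Phi_{\sigma,m}$ satisfies both (2) and $\|f-N\|\le C$. For the ramp, these two conditions force at least $m+(n-3)/2$ neurons.*

This disproves Theorem 1 of [3] as stated. The next theorem shows that (3) is close to the best possible replacement.

**Theorem 2.** *Let $\sigma$ be continuous and sigmoidal, with values in $[0,1]$, and let $0<M<\infty$. If $\sigma$ is the logistic function, $M=\infty$ is allowed. Let $m\ge0$ and $0<\varepsilon<1$, and let $X\subset(0,1)^d$ lie on a line parallel to the first coordinate axis. Then there is $f\in C(\Omega)$ with $E_{\sigma,m}(f)\le1$ and the following property. If a network (1) satisfies (2), $\|f-N\|\le1+\varepsilon$ and $\max_j|c_j|\le M$, then*

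*(i) $L\ge m+2n$;*

*(ii) $L\ge m+n(d-1)(1-3\varepsilon)/(2\varepsilon)$;*

*(iii) $L\ge m+(d-1)(1-\varepsilon)/\varepsilon$ when $n=1$.*

One cannot take $M=\infty$ for every $\sigma$. Maiorov and Pinkus [14] constructed an increasing analytic sigmoid with $E_{\sigma,3}(f)=0$ for all $f\in C[0,1]$. For that sigmoid, Corollary 1(a) would contradict (i) when $m>3$.

**Corollary 2.** *Let $\sigma$ be the logistic function. Let $p(d,n,\varepsilon)$ be the least $p$ such that $I_{\sigma,m+p}(f,X)\le(1+\varepsilon)E_{\sigma,m}(f)$ for all $m$, all $f$ and all sets $X$ of $n$ nodes. Then $p(1,n,\varepsilon)=2n$ for $0\le\varepsilon<1$. For $d\ge2$ and $0<\varepsilon<1$,*

$$\frac{n(d-1)(1-3\varepsilon)}{2\varepsilon}\le p(d,n,\varepsilon)\le n\Big(\frac{d-1}{\varepsilon}+3\Big),$$

$$\frac{d-1}{\varepsilon}-(d-1)\le p(d,1,\varepsilon)\le\frac{d-1}{\varepsilon}+3 .$$

The upper bounds follow from Corollary 1(a), and from Theorem 1 with the least even $k\ge(d-1)/\varepsilon+1$. For the lower bounds, apply Theorem 2 with $\varepsilon'>\varepsilon$ and let $\varepsilon'\downarrow\varepsilon$.

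## 3. Conclusions

Exact interpolation can be imposed on any sigmoidal network with a continuous activation at an additive cost in width. This cost depends neither on the spacing of the nodes nor on the original width. For logistic networks in one variable, two neurons per node preserve the error, and fewer cannot guarantee any factor below 2. In $d\ge2$ variables, a factor $1+\varepsilon$ close to 1 costs on the order of $d/\varepsilon$ neurons per node.

Two questions remain open here. For $n\ge2$ and $d\ge2$, the bounds in Corollary 2 differ by an asymptotic factor 2. Also, our construction uses large input weights, and we have not determined the cost when their size is prescribed.

## Appendix A

### A.1. Proof of Theorem 1

The construction rests on a lemma of Gale [9], in its usual form on the moment curve.

**Lemma 1.** *Let $s\equiv d-1\pmod 2$ and $t_1<\dots<t_s$. Put*
$$l_j(z)=(-1)^j(z_1+z_2t_j+\dots+z_dt_j^{d-1}).$$
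*For each $z\ne0$, at least $(s-d+1)/2$ of the numbers $l_j(z)$ are positive, and at least $(s-d+1)/2$ are negative.*

*Proof.* At most $d-1$ of the numbers vanish, and the corresponding forms are linearly independent. A small perturbation of $z$ makes these numbers negative and keeps the other signs. So, in counting the positive ones, we may assume that none vanishes.

The signs of $(-1)^jl_j(z)$ form at most $d$ runs, and each run contributes $0$ or $\pm1$ to $\sum_j\operatorname{sgn}l_j(z)$. This sum has the parity of $d-1$, so its modulus is at most $d-1$. This gives the first claim. The second follows on replacing $z$ by $-z$. ∎

We now prove Theorem 1. Put $\beta=(d\kappa-1)/s$ and fix $\eta>0$. Choose $g\in\Phi_{\sigma,m}$ such that $u=f-g$ satisfies $\|u\|<E_{\sigma,m}(f)+\eta$.

Suppose first that the continuity points of $\sigma$ are dense. Then they form a dense $G_\delta$ set. Replace $g(x)$ by $g((1-t)x+tz)$, where $z\in\Omega$. For small $t>0$, the bound on $\|u\|$ persists by the uniform continuity of $f$. By Baire's theorem, $z$ can be chosen so that the new $g$ is continuous at every node. Hence there is $\rho>0$ such that

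$$|u(x)-u(x_i)|\le\eta\quad\text{whenever }|x-x_i|\le\rho. \tag{4}$$

Choose an invertible linear map $T$ whose first component $\xi$ is injective on $X$, and order the nodes by increasing $\xi$. Take $b_0<\min_\Omega\xi$, and $b_i\in(\xi(x_i),\xi(x_{i+1}))$ for $1\le i<n$. Take $h>0$ with $|\xi(x_i)-b_l|\ge2h$ for all $i,l$. The slabs $Z_i=\{x\in\Omega:|\xi(x-x_i)|<h\}$ are then disjoint. Put

$$A_{ij}(x)=l_j(T(x-x_i))+\delta_j .$$

Choose the $t_j$ near $0$, and then the $\delta_j>0$ small, so that

$$|(-1)^jA_{ij}(x)-\xi(x-x_i)|\le h/2\quad\text{on }\Omega. \tag{5}$$

We also take the $\delta_j$ generic, so that no $d+1$ of the functions $l_j+\delta_j$ have a common zero. If the $\delta_j$ are small enough, Lemma 1 and compactness give $\gamma>0$ with the following properties, for every $i$ and every $x\in\Omega$:

- $|A_{ij}(x)|<\gamma$ for at most $d$ indices $j$;
- $A_{ij}(x)\ge\gamma$ for at least $(s-d+1)/2$ indices, and for all indices if $x=x_i$;
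- if $|x-x_i|\ge\rho$, then $A_{ij}(x)\le-\gamma$ for at least $(s-d+1)/2$ indices.

With $\psi=2\sigma-1$, define

$$\Psi_i(x)=\frac1s\sum_{j=1}^s(-1)^j\psi\big(\lambda(-1)^jA_{ij}(x)\big).$$

Below, $o(1)$ is uniform in $x$ as $\lambda\to\infty$. Each summand has modulus at most $\kappa$, and equals $\operatorname{sgn}A_{ij}(x)+o(1)$ where $|A_{ij}(x)|\ge\gamma$. Since $d-1+d(\kappa-1)=s\beta$, the three properties give

$$\Psi_i(x_i)=1+o(1),\qquad -\beta-o(1)\le\Psi_i\le1+\beta+o(1), \tag{6}$$

$$|\Psi_i(x)|\le\beta+o(1)\quad\text{for }|x-x_i|\ge\rho. \tag{7}$$

By (5), outside $Z_i$ we have $\Psi_i=o(1)$ if $s$ is even, and $\Psi_i(x)=-s^{-1}\operatorname{sgn}\xi(x-x_i)+o(1)$ if $s$ is odd.

For even $s$, put $G_i=\Psi_i$. For odd $s$, put

$$G_i=\Psi_i+(\chi_{i-1}+\chi_i-1)/s,$$

where $\chi_i=\sigma(\lambda(\xi-b_i))$ for $0\le i<n$ and $\chi_n=0$. In both cases the constant terms cancel, so every linear combination of the $G_i$ belongs to $\Phi_{\sigma,kn}$.

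On $Z_i$ we have $G_i=\Psi_i+o(1)$, and $G_l=o(1)$ for $l\ne i$. Outside all the slabs,

$$\sum_l|G_l|\le\beta+o(1). \tag{8}$$

This is clear for even $s$. For odd $s$ we have $d\ge2$. Between $Z_i$ and $Z_{i+1}$ the sum is $(|\chi_i-1|+|\chi_i|)/s+o(1)\le\kappa/s+o(1)$. Before the first slab and after the last it is $1/s+o(1)$. As $1/s\le\kappa/s\le\beta$, (8) follows.

The matrix $(G_i(x_l))$ tends to the identity. For large $\lambda$ there are therefore $y_i=u(x_i)+o(1)$ such that $N=g+\sum_iy_iG_i\in\Phi_{\sigma,m+kn}$ satisfies (2). If $x\in Z_i$ and $|x-x_i|\le\rho$, then (4) and (6) give

$$|f(x)-N(x)|\le\eta+\|u\|\,|1-\Psi_i(x)|+o(1)\le\eta+(1+\beta)\|u\|+o(1).$$

At all other points, (7) and (8) give $|f-N|\le(1+\beta)\|u\|+o(1)$. Letting $\lambda\to\infty$ and then $\eta\to0$ proves (3).

Without the continuity assumption, use the same construction with any $\rho>0$. Then (6) and (8) give $\|f-N\|\le(2+\beta)\|u\|+o(1)$. ∎

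### A.2. Limits of networks along a line

The lower bounds concern sequences of networks whose weights may diverge at different rates. We regard such a sequence as one network with parameters in an ultrapower ${}^*\mathbb R$ of $\mathbb R$; see [10].

Let $\mathcal O$ be the ring of finite elements, $\mathfrak m$ its ideal of infinitesimals, and $\operatorname{st}:\mathcal O\to\mathbb R$ the standard part. We write $a\approx b$ if $a-b\in\mathfrak m$, and $a\lesssim b$ if $a\le b$ or $a\approx b$. "Real" always means belonging to $\mathbb R$. Intervals have real endpoints and are taken in ${}^*\mathbb R$. Networks and exponential sums have an ordinary finite number of terms.

**Lemma 2.** *Let $Q(t)=\sum_i b_ie^{\mu_it}$, with $b_i,\mu_i\in{}^*\mathbb R$, be finite on $[a,b]$. For $\gamma$ in the ordered group ${}^*\mathbb R/\mathcal O$, let $Q_\gamma$ be the sum of the terms whose exponents belong to $\gamma$. Then $Q_\gamma(t)$ is finite whenever $a<\operatorname{st}t<b$. Moreover, $Q_\gamma(t)\approx0$ for every real $t<b$ if $\gamma>0$, and for every real $t>a$ if $\gamma<0$.*

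*Proof.* An exponential sum $p$ with finite exponents satisfies

$$\sup_{I'}(|p|+|p'|)\le C\sup_I|p| \tag{9}$$

for any two nondegenerate compact intervals $I,I'$, with a real $C$. Indeed, real exponential sums with a fixed number of terms and bounded exponents solve monic linear differential equations with bounded constant coefficients. Compactness of the coefficients and of the normalized initial data gives (9) uniformly for such sums, and the inequality passes to the ultrapower.

Write $Q_\gamma(t)=e^{\mu t}p(t)$, where $p$ has finite exponents, and put $\|p\|=\sup_{[-1,1]}|p|$. Fix a small real $h_0>0$. For each exponent $\mu'\notin\gamma$ of $Q$, choose $h=\pm h_0$ with $\mu'h\ge0$, and apply the operator

$$Q(t)\mapsto Q(t)-e^{-\mu'h}Q(t+h).$$

It annihilates $e^{\mu't}$ and preserves finiteness on a slightly shorter interval. It replaces $p$ by $p-e^{(\mu-\mu')h}p(\cdot+h)$. The factor $e^{(\mu-\mu')h}$ is infinitesimal or infinite, so by (9) the new norm is at least $\|p\|/2$.

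After all these operations only the class $\gamma$ remains. Given a real $t\in(a,b)$, take $h_0$ small and apply (9) on a short interval adjacent to $t$, on the side where $e^{\mu t'}\ge e^{\mu t}$. This shows that $e^{\mu t}\|p\|$ is finite. All the assertions follow by comparing $e^{\mu t}$ at different points. ∎

Put $H(t)=1$ for $t>0$ and $H(t)=0$ for $t<0$. Call the term $c\,\sigma(\lambda t+\theta)$

- *slow* if $\lambda$ is finite;
- *central* if $\lambda/\max\{1,|\theta|\}$ is infinite;
- *remote* otherwise.

**Lemma 3.** *Let $F(t)=\sum_{j=1}^Lc_j\sigma(\lambda_jt+\theta_j)$ be finite on an interval with $0$ in its interior. Suppose that $\sigma$ is continuous and sigmoidal and all $c_j$ are finite, or that $\sigma$ is logistic. Then*

$$\lim_{t\downarrow0,\ t\in\mathbb R}\operatorname{st}F(t)\approx F(0)-\sum_{j\ \mathrm{central}}c_j\big(\sigma(\theta_j)-H(\lambda_j)\big). \tag{10}$$

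*If all terms are remote, then $F(t)\approx F(0)$ for all real $t$ near $0$.*

*Proof.* For finite $c_j$, both statements hold term by term. So let $\sigma$ be logistic. We clear denominators to obtain exponential sums, a device also used for limits of tanh networks in [2].

Choose a real $t_0>0$ such that $F$ is finite on $[-t_0,t_0]$ and $2t_0|\lambda_j|\le|\theta_j|$ for all remote terms. For $0<\operatorname{st}t\le t_0$, each central or remote term satisfies

$$\sigma(\lambda_jt+\theta_j)=h_j\pm\frac{y_j(t)}{1+y_j(t)},\qquad y_j(t)=e^{-|\lambda_jt+\theta_j|}=q_je^{\mu_jt}\approx0,$$

where $h_j\in\{0,1\}$ and $\mu_j=\pm\lambda_j$. For central terms, $h_j=H(\lambda_j)$ and $\mu_j<0$. For remote terms the formula holds on all of $[-t_0,t_0]$.

Accordingly, write $F=F_0+F_++F_-$. Here $F_0$ consists of the slow terms and the constant $\sum c_jh_j$, and $F_\pm$ collects the fractions with $\pm\mu_j>0$. Let $D$ be the product of the denominators of the slow terms, each written as $1+e^{-|\theta_j|}e^{\pm\lambda_jt}$. Then $D\ge1$, both $D$ and $D'$ are finite for finite $t$, and $DF_0$ is an exponential sum with finite exponents.

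We claim that $F_0,F_+,F_-$ are each finite for $0<\operatorname{st}t<t_0$. The classes of the $\mu_j$ generate a finitely generated torsion-free subgroup of ${}^*\mathbb R/\mathcal O$. Identify it with $\mathbb Z^\nu$, and let $\gamma_j\ne0$ be the class of $\mu_j$. For $\varphi$ in the $\nu$-dimensional torus, replace every $y_j$ by $y_je^{i\gamma_j\cdot\varphi}$. This defines $F(t,\varphi)$ and $F_\pm(t,\varphi)$.

The exponential sum $Q=FD\prod(1+y_j)$ is finite for $0<\operatorname{st}t<t_0$, and

$$F(t,\varphi)D(t)\prod_j\big(1+y_j(t)e^{i\gamma_j\cdot\varphi}\big)=\sum_\gamma Q_\gamma(t)e^{i\gamma\cdot\varphi}.$$

By Lemma 2, $F(t,\varphi)$ is finite for all $\varphi$.

Expansion in geometric series shows that $F_0(t)$, $F_+(t,\cdot)$ and $F_-(t,\cdot)$ are orthogonal in $L^2$ of the torus. Indeed, their frequencies are zero, positive and negative, respectively, in the order inherited from ${}^*\mathbb R/\mathcal O$. This orthogonality holds for all real coefficients and all real $|y_j|<1$, so it holds in the ultrapower. Hence the three $L^2$ norms are finite.

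Multiplying $F_\pm(t,\cdot)$ by its denominators, whose product is $\approx1$, gives a trigonometric polynomial with at most $2^L$ terms. Its supremum is at most $2^{L/2}$ times its normalized $L^2$ norm. Taking $\varphi=0$ proves the claim.

Now $F_+\prod_{\mu_j>0}(1+y_j)$ is an exponential sum whose exponents are all positive and infinite. Lemma 2 gives $F_+(t)\approx0$ for real $t\in[0,t_0)$. The point $0$ is included because $F_+$ contains only remote terms. Similarly, $F_-(t)\approx0$ for real $t\in(0,t_0)$. The same argument for $F(-t)$ shows that the remote fractions with $\mu_j<0$ have an infinitesimal sum at $0$. Thus the right side of (10) is $\approx F_0(0)$.

Finally, (9) applied to $DF_0$ shows that $F_0$ and $F_0'$ are finite on $[0,t_0]$. This proves (10). If all terms are remote, then $F_0$ is constant, which gives the last statement. ∎

### A.3. Two selection lemmas

For weights $\alpha_j\in{}^*\mathbb R$, write $\alpha(S)=\sum_{j\in S}\alpha_j$.

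Let $\phi:V\to V'$ be a linear map of finite-dimensional real spaces. Let $u_j\in V$ for $j$ in a finite set $S$, and let $r\ge1$. Call $T\subset S$ *$r$-positive* if

$$\alpha(\{j\in T:\phi u_j\notin W\})>0\quad\text{for every subspace }W\subset V'\text{ with }\dim W<r.$$

For a subspace $U\subset V$, put $S_U=\{j\in S:u_j\in U\}$. Call $U$ *admissible* if $\dim U\le r$ and $\phi$ is injective on $U$.

**Lemma 4.** *Let $S$ be $r$-positive.*

*(a) Every admissible $U$ with $\dim U<r$ lies in an admissible $U'$ with $\dim U'=\dim U+1$ and $\alpha(S_{U'})>\alpha(S_U)$.*

*(b) There is an admissible $U$ of dimension $r$ such that $S_U$ is $r$-positive.*

*Proof.* (a) The set $\{j\in S:\phi u_j\notin\phi U\}$ has positive weight. Partition it according to the admissible subspace $U'=U+\mathbb Ru_j$. The parts are the sets $S_{U'}\setminus S_U$, and one of them has positive weight.

(b) Choose an admissible $U$ maximizing $\alpha(S_U)$. By (a), no admissible subspace of dimension below $r$ attains the maximum. Hence $\dim U=r$, and $\alpha(S_U)>\alpha(S_{U\cap\phi^{-1}W})$ whenever $\dim W<r$. ∎

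The input weights of a network may be nearly dependent on many different scales. The following notions keep track of this. Let $d\ge2$ and $r=d-1$, and let $v_j\in{}^*\mathbb R^d$ for $j$ in a finite set $J$. For $S\subset J$, put

$$\Lambda_S=\mathcal O^d+\sum_{j\in S}\mathcal Ov_j,\qquad V_S=\Lambda_S/(\mathcal O^d+\mathfrak m\Lambda_S).$$

The module $\Lambda_S$ is finitely generated and torsion-free over the valuation ring $\mathcal O$. It is therefore free, of rank $d$. So $V_S$ is a real vector space of dimension at most $d$, spanned by the classes $\pi_S(j)$ of the $v_j$ with $j\in S$.

The *closure* of $S$ is $\{j:v_j\in\Lambda_S\}$, and $S$ is *closed* if it equals its closure. A closed set $B$ is *deficient* if $\dim V_B<d$, or equivalently if $\mathcal O^d\not\subset\mathfrak m\Lambda_B$.

Intersections of closed sets are closed, and closed subsets of deficient sets are deficient. If $B$ is closed and $W$ is a subspace of $V_B$, then $B_W=\{j\in B:\pi_B(j)\in W\}$ is closed. This is because the preimage of $W$ in $\Lambda_B$ is a module containing $\mathcal O^d$.

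**Lemma 5.** *For any weights $\alpha_j$, there is a deficient set $B$ with one of the following properties:*

*(a) $\alpha(J\setminus B)\le0$;*

*(b) $\dim V_B=r$, and $\alpha(B\setminus B_W)>0$ for every proper subspace $W$ of $V_B$.*

*Proof.* Among the closed sets maximizing $\alpha$, let $B^*$ be minimal under inclusion. Since $J$ is closed, (a) holds if $B^*$ is deficient.

Otherwise $\dim V_{B^*}=d$. For each proper subspace $W$, the set $B^*_W$ is a proper closed subset of $B^*$, so $\alpha(B^*\setminus B^*_W)>0$. Thus $T=\{j\in B^*:\pi_{B^*}(j)\ne0\}$ is $r$-positive with respect to the vectors $\pi_{B^*}(j)$.

Let $S$ be minimal among the $r$-positive sets of the form $T\cap C$ with $C$ closed. Let $B$ be the closure of $S$. Then $B\subset B^*$ and $S=T\cap B$, and the vectors $\pi_B(j)$, $j\in S$, span $V_B$.

Apply Lemma 4(b) to these vectors and the natural map $\phi:V_B\to V_{B^*}$. It gives an admissible $U$ of dimension $r$ for which $S_U=T\cap B_U$ is $r$-positive. By minimality $S_U=S$, so $U=V_B$. Hence $\dim V_B=r$ and $\phi$ is injective. In particular $S=\{j\in B:\pi_B(j)\ne0\}$, and the $r$-positivity of $S$ gives (b). ∎

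### A.4. Proof of Theorem 2

**Step 1. The target function.** Choose distinct $s_1,\dots,s_m<1$, all larger than the first coordinates of the nodes. Writing $x^{(1)}$ for the first coordinate, put

$$g_\rho(x)=6\sum_{l=1}^m\sigma\Big(\frac{x^{(1)}-s_l}{\rho}\Big),\qquad f_\rho(x)=g_\rho(x)+\cos\log\max\Big\{1,\frac{\operatorname{dist}(x,X)}{\rho}\Big\}.$$

Then $E_{\sigma,m}(f_\rho)\le1$. Suppose that none of $f_1,f_{1/2},f_{1/3},\dots$ has the required property. The networks that violate it have bounded width. In the ultrapower we obtain an infinitesimal $\rho>0$ and a network $N$ that interpolates $f=f_\rho$ with error at most $1+\varepsilon$, and whose width $L$ violates one of (i)–(iii). Either its output weights are finite or $\sigma$ is logistic, so Lemma 3 applies. We show that $L$ satisfies (i)–(iii) after all. Put $J=\{1,\dots,L\}$.

If $n\ge2$, let $e$ be the first coordinate vector. If $n=1$, let $e$ be a real unit vector near it such that $w_j\cdot e/|w_j|\not\approx0$ for all $w_j\ne0$. In either case, the line with direction $e$ through the nodes meets each hyperplane $x^{(1)}=s_l$ at an interior point $z_l$ of $\Omega$.

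Say that neuron $j$ is *located* at a real point $z$ of this line if it is central in $t\mapsto N(z+te)$. The zero of $w_j\cdot x+\theta_j$ on the line is then infinitely close to $z$. So each neuron is located at no more than one point.

At $z_l$ the function $\operatorname{st}g_\rho$ jumps by 6, while $|N-g_\rho|\le2+\varepsilon<3$. The one-sided limits of $\operatorname{st}N$ at $z_l$ therefore differ, and by Lemma 3 some neuron is located there. This accounts for $m$ neurons.

Fix a node and move the origin to it. Put

$$v_j=\frac{\sqrt\rho\,w_j}{\max\{1,|\theta_j|\}},\qquad P=\{j:v_j\cdot e\in\mathcal O\},\qquad k_0=|J\setminus P|.$$

Every neuron outside $P$ is located at this node. It thus suffices to prove

$$k_0\ge2,\qquad k_0\ge\frac{(d-1)(1-3\varepsilon)}{2\varepsilon},\qquad k_0\ge\frac{(d-1)(1-\varepsilon)}{\varepsilon}\ \text{ if }n=1. \tag{11}$$

**Step 2. Values along rays.** For $x\in\mathcal O^d\setminus\mathfrak m^d$, put

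$$\Delta(x)=\sum_{j:\ v_j\cdot x\notin\mathcal O}c_j\big(\sigma(\theta_j)-H(v_j\cdot x)\big).$$

Apply Lemma 3 to $F(t)=N(t\sqrt\rho\,x)$. Since $F(0)\approx1$, the limit in (10) is $\approx1-\Delta(x)$.

For real $t>0$ we have $f(t\sqrt\rho\,x)\approx\cos(\log t+\log(|x|/\sqrt\rho))$. This is $\approx1$ for arbitrarily small real $t$, and at those points $F(t)\gtrsim-\varepsilon$. It is also $\approx-1$ for arbitrarily small real $t$, and there $F(t)\lesssim\varepsilon$. Hence

$$|1-\Delta(x)|\lesssim\varepsilon. \tag{12}$$

If $k_0\le1$, then $0\le\sigma\le1$ implies $\Delta(e)\le0$ or $\Delta(-e)\le0$, contrary to (12). So $k_0\ge2$, which settles the case $d=1$. From now on let $r=d-1\ge1$.

**Step 3. Two estimates for a deficient set $C$.** Let $\|v\|_C$ be the largest modulus of the coordinates of $v$ in a fixed basis of $\Lambda_C$. Let $x$ be a real linear combination of the dual basis. If its coefficient vector avoids finitely many real hyperplanes, then $|v\cdot x|/\|v\|_C$ is finite and not infinitesimal whenever $v$ is a coordinate vector or a nonzero $v_j$.

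Since $C$ is deficient, $x\in\mathcal O^d\setminus\mathfrak m^d$. Since $C$ is closed, $v_j\cdot x$ is finite exactly when $j\in C$. Put $a_j=c_j(\sigma(\theta_j)-\frac12)$. Averaging (12) at $x$ and $-x$ gives

$$|1-a(J\setminus C)|\lesssim\varepsilon. \tag{13}$$

Next, let $y\in\mathfrak m^d$ be such that $v_j\cdot y$ is finite for all $j\in C$. We claim that

$$\Big|\sum_{j\in C:\ v_j\cdot y\not\approx0}c_j\big(\sigma(\theta_j)-H(v_j\cdot y)\big)\Big|\lesssim2\varepsilon. \tag{14}$$

Since $v\cdot y$ is finite for all $v\in\Lambda_C$, the ratios $\zeta_j=(v_j\cdot y)/(v_j\cdot x)$, $j\notin C$, are finite. Choose a real $R_1$ with $R_1|\zeta_j|>2$ whenever $\zeta_j\not\approx0$.

Choose an infinite $R_2>0$ whose product with each infinitesimal among $|y|$, $\zeta_j$ $(j\notin C)$ and $v_j\cdot y$ $(j\in C)$ is still infinitesimal. One may take $R_2=\delta^{-1/2}$, where $\delta$ is a positive infinitesimal bounding their moduli.

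Both $x+R_1y$ and $x+R_2y$ lie in $\mathcal O^d\setminus\mathfrak m^d$. For $j\notin C$, their scalar products with $v_j$ are infinite and have the same sign. For $j\in C$, the first product is finite. The second is infinite exactly when $v_j\cdot y\not\approx0$, and then has the sign of $v_j\cdot y$. So the sum in (14) equals $\Delta(x+R_2y)-\Delta(x+R_1y)$, and (12) proves the claim.

**Step 4. Counting.** The set $P$ is closed and deficient, because $v\cdot e$ is finite on $\Lambda_P$ and $e\cdot e=1$. If $n=1$, the choice of $e$ gives $P=\{j:v_j\in\mathcal O^d\}$, so $P$ is contained in every closed set.

Fix a real $\tau>2\varepsilon/r$; if $n=1$, require only $\tau>\varepsilon/r$. Apply Lemma 5 with $\alpha_j=a_j-\tau$ for $j\notin P$ and $\alpha_j=0$ for $j\in P$.

Suppose that alternative (b) holds. Lemma 4(a), with $\phi$ the identity, gives a flag $0=U_0\subset\dots\subset U_r=V_B$ such that the sets

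$$C_i=\{j\in B\setminus P:\pi_B(j)\in U_i\setminus U_{i-1}\}$$

satisfy $a(C_i)>\tau|C_i|$. In particular, they are nonempty.

Let $\ell_i$ be a linear functional on $V_B$ that vanishes on $U_{i-1}$ but not on $U_i$. Choose its sign so that

$$\sum_{j\in C_i}c_j\operatorname{sgn}\ell_i(\pi_B(j))\le0.$$

For a large real $R$, the functional $\ell=\sum_iR^i\ell_i$ has the same sign as $\ell_i$ at every $\pi_B(j)\in U_i\setminus U_{i-1}$.

Since $\Lambda_B$ is free, $\ell$ lifts to a vector $y$. That is, for each $v\in\Lambda_B$ the number $v\cdot y$ is finite, and its standard part is the value of $\ell$ on the class of $v$. The classes of the coordinate vectors vanish, so $y\in\mathfrak m^d$. For $j\in C_i$, put

$$b_j=c_j\big(\sigma(\theta_j)-H(v_j\cdot y)\big)=a_j-\tfrac12c_j\operatorname{sgn}(v_j\cdot y).$$

If $|C_i|\ge2$, then $b(C_i)\ge a(C_i)>2\tau$. If $C_i=\{j\}$, then $0\le\sigma\le1$ gives $b_j=a_j+|c_j|/2\ge2a_j>2\tau$. Hence

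$$\sum_{i=1}^rb(C_i)>2r\tau .$$

On the other hand, this sum is the difference of the sums in (14) for $C=B$ and $C=B\cap P$. It is therefore $\lesssim4\varepsilon$. If $n=1$, the second of those sums is empty, and the bound is $2\varepsilon$. Both cases contradict the choice of $\tau$.

So alternative (a) holds, and $a(J\setminus(B\cup P))\le\tau k_0$. By (13),

$$a(J\setminus(B\cup P))=a(J\setminus B)+a(J\setminus P)-a(J\setminus(B\cap P))\gtrsim1-3\varepsilon.$$

If $n=1$, then $P\subset B$, and (13) gives the lower bound $1-\varepsilon$ instead. Letting $\tau$ decrease to $2\varepsilon/r$, or to $\varepsilon/r$ when $n=1$, yields (11). ∎

### A.5. Proof of Proposition 1

Let $x_1<\dots<x_n$, and choose distinct $s_1,\dots,s_m\in(x_1,x_2)$. Let $u$ be continuous, with $\|u\|=1$ and $u(x_i)=(-1)^i$. With $A=4C+5$, put

$$g_\rho(x)=A\sum_{l=1}^m\sigma\Big(\frac{x-s_l}{\rho}\Big),\qquad f_\rho=g_\rho+u.$$

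Then $E_{\sigma,m}(f_\rho)\le1$, and $\|f_\rho-N\|\le C$ implies $\|N-g_\rho\|\le C+1$.

Let $\sigma$ be the ramp. Take $\rho$ so small that the intervals $[s_l-\rho,s_l+2\rho]$ are disjoint and lie in $(x_1,x_2)$. Let $N\in\Phi_{\sigma,L}$ interpolate $f_\rho$ with error at most $C$.

The second differences of $g_\rho$ with step $\rho$, centred at $s_l$ and $s_l+\rho$, are $A$ and $-A$. Since $A>4(C+1)$, those of $N$ have the same signs. So the piecewise linear function $N$ has at least two breakpoints in each of the $m$ intervals.

The increments of $N$ between the nodes $x_2,\dots,x_n$ alternate in sign, which requires $n-3$ further breakpoints. Since $N$ has at most $2L$ breakpoints, $2L\ge2m+n-3$.

Now let $\sigma$ be logistic, and suppose that each of $f_1,f_{1/2},\dots$ has an interpolant in $\Phi_{\sigma,m}$ with error at most $C$. Pass to the ultrapower. As in Step 1 of Section A.4, some neuron is located at each $s_l$, and this uses all $m$ neurons.

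At every real point of $[x_2,x_3]\subset(0,1)$, all neurons are therefore remote. By Lemma 3, $\operatorname{st}N$ is locally constant on the real points of this interval, so $N(x_2)\approx N(x_3)$. But interpolation gives $N(x_2)-N(x_3)\approx2$, a contradiction. ∎
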